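# Replaying Bias-Variance Reduced Local Langevin Dynamics for Round-Optimal Distributed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed optimization, similar local Hessians make communication cheap, and Murata and Suzuki showed that this remains true when noise is injected at every local update. We use their idea to settle a different problem: the number of rounds needed to *sample* from a distributed $\mu$-strongly log-concave distribution on $\mathbb R^d$. In our algorithm, one worker simulates a whole Langevin trajectory with a bias-corrected local gradient, and then replays it several times with the same noise. For Hessian heterogeneity $\zeta\le\mu d^{1/3}$ and inverse-polynomial accuracy, it uses
$$O\Big(1+\frac{\log d}{\log(1+\sqrt{\mu/\zeta})}\Big)$$
rounds of polynomial-length messages. This is $O(\sqrt{\zeta/\mu}\,\log d)$ for $\zeta\ge\mu$, and a single round suffices as $\zeta\to0$. We prove a matching lower bound for all randomized protocols, even if they know the mode and may send $\exp(d^{1/6})$ bits. As a by-product, the parallel gradient complexity of sampling with condition number $2\le\kappa\le d^{1/3}$ is $\Theta(\sqrt\kappa\log d)$ rounds.

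## 1 Introduction

Bayesian inference on distributed data requires samples from a density $\pi\propto e^{-f}$, where $f$ is an average of potentials held by different workers. Synchronization is often the slowest operation, so the number of communication rounds is a basic measure of cost.

For *minimizing* a $\mu$-strongly convex $f$, this cost is governed by the Hessian heterogeneity $\zeta$, which can be far below the smoothness $L$. About $\sqrt{\zeta/\mu}\log(1/\varepsilon)$ rounds suffice [3, 5], and they are necessary for a structured class of algorithms [4]. For nonconvex objectives, Murata and Suzuki [1] let a single worker run perturbed gradient steps with a bias-variance reduced (BVR) estimator [2]. That worker escapes many saddle points of the global objective between two synchronizations.

Much less is known for sampling. One-shot combination rules [9] are exact only in special cases. The guarantees for federated Langevin methods [6, 7, 8] require a number of rounds polynomial in $d$ and $1/\varepsilon$. Parallel samplers [11, 12, 13] reduce the dependence on $d$ to logarithmic factors by using long messages. Their bounds, however, grow with $\kappa=L/\mu$ even when all workers hold the same data.

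**Open question.** To our knowledge, the following has not been answered.

*How many rounds does distributed sampling need? In particular, (i) can the accelerated dependence $\sqrt{\zeta/\mu}$ be attained; and (ii) must the number of rounds grow with the dimension once the mode is known?*

### Main Contributions

We determine the round complexity up to constant factors. The answer to both (i) and (ii) is yes.

Our algorithm, Replayed Local Langevin (RLL), takes three ingredients from [1]: one worker running bias-corrected local steps, a perturbation at every step, and the comparison of trajectories that share their randomness. In [1] the last of these is a proof device. Here it becomes part of the algorithm. With the noise fixed, the trajectory solves a strongly monotone equation, and the successive replays can be accelerated. The local potentials need not be convex.

Our lower bound places no restriction on local computation or on the content of messages. In the hard instances every local potential is minimized at the origin, so optimization needs no communication at all. The difficulty comes from an entropic force, which pushes typical samples along a hidden chain of directions.

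| Method | Rounds | Vectors per round |
|---|---|---|
| Federated Langevin methods [6, 7, 8] | $\mathrm{poly}(\kappa,d)$ | $O(1)$ |
| Proximal sampler [10] | $\widetilde O(\kappa\sqrt d)$ | $O(1)$ |
| Parallel samplers [11, 12] | $\kappa\,\mathrm{polylog}(\kappa d)$ | polynomial |
| Parallel Picard method [13] | $\kappa\log d$, up to factors $\log\kappa$ | polynomial |
| **RLL (this paper)** | $O(\sqrt{\zeta/\mu}\,\log d)$ | $\widetilde O(\min\{(\zeta/\mu)^2d,\ \kappa^{3/2}\sqrt d\})$ |
| **Any protocol (this paper)** | $\Omega(\sqrt{\zeta/\mu}\,\log d)$ | up to $\exp(d^{1/6})$ bits in total |

*Table 1: Sampling to constant accuracy when $1\le\zeta/\mu\le d^{1/3}$. Non-distributed methods are charged one round per batch of global gradients.*

### Related Work

**Sampling algorithms.** Other sequential samplers improve on [10] in various regimes, and underdamped dynamics relaxes at an accelerated rate in continuous time [14]. By Corollary 5.3, however, every method that uses only polynomially many global values and gradients needs $\Omega(\sqrt\kappa\log d)$ rounds, however small $\zeta$ is. Composite samplers such as [24] treat one convex term through an oracle, but use polynomially many sequential gradients of the other.

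**Lower bounds.** Chewi et al. [15] prove a bound of order $\sqrt\kappa\log d$ on the number of *queries* in high dimension. Their instances are Gaussian, so one round of $d+1$ queries solves them. The parallel lower bounds of [16] concern very small errors. The distributed lower bounds of [4] concern optimization, and their multi-round bounds restrict the form of the algorithm.

**Techniques.** Iterating on whole trajectories underlies parareal [17] and parallel sampling [11, 12]. Acceleration for a gradient plus a monotone operator appears in [18], and our correction term follows [19]. We use the random evaluation times of [11], and sparse gradient corrections similar to [20]. The lower bound combines the odd–even chain of [4], flat regions as in [21], and pointer chasing [22, 23]. A related communication argument was used for linear programming in [25].

## 2 Problem Definition and Assumptions

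**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The quadratic Wasserstein and total variation distances are $W_2$ and $\mathrm{TV}$. A *path* is a tuple $X=(x_1,\dots,x_K)$ of points in $\mathbb R^d$. Paths carry the inner product $\langle X,Y\rangle=\frac1K\sum_k\langle x_k,y_k\rangle$ and its norm. Gradients act on paths pointwise.

### 2.1 Problem Settings

**Target distribution.** Worker $p\in[P]$ knows a differentiable function $f_p:\mathbb R^d\to\mathbb R$. The target is $\pi\propto e^{-f}$, where $f=\frac1P\sum_pf_p$.

**Sampling criterion.** Worker 1 must output a point whose law $\nu$ satisfies $\sqrt\mu\,W_2(\nu,\pi)\le\varepsilon$. We also treat the criterion $\mathrm{TV}(\nu,\pi)\le\varepsilon$.

**Communication settings.** In a round, every worker broadcasts a self-delimiting bit string. The string may depend on that worker's function, on private or shared randomness, and on all earlier rounds. Local computation is unrestricted.

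**Evaluation criterion.** We count rounds, subject to a bound on the expected total number of bits. Unlike in [1], a message may contain many vectors.

### 2.2 Theoretical Assumptions

**Assumption 1 (Hessian heterogeneity).** For all $p,p'$, the map $\nabla f_p-\nabla f_{p'}$ is $\zeta$-Lipschitz.

For twice differentiable functions this says $\|\nabla^2f_p-\nabla^2f_{p'}\|\le\zeta$, as in [1].

**Assumption 2 (Convexity and smoothness).** The average $f$ is $\mu$-strongly convex, and every $\nabla f_p$ is $L$-Lipschitz.

**Assumption 3 (Initialization).** The minimizer $x_*$ of $f$ satisfies $\|x_*\|^2\le d/\mu$. Also, $\|\nabla f_p(0)\|\le G\sqrt\mu$ for every $p$.

The first condition can be arranged by a preliminary optimization. The constant $G$ affects only the number of bits per coordinate, and only logarithmically.

## 3 Main Ideas and Proposed Algorithm

In this section and in all proofs, we rescale space so that $\mu=1$. Put $h=f-f_1$. By Assumption 1, $\nabla h$ is $\zeta$-Lipschitz.

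### 3.1 Review of the BVR Estimator

With exact local gradients, the estimator of [1, 2] at $x$, anchored at $y$, is $\nabla f_1(x)+\nabla h(y)$. Its error is at most $\zeta\|x-y\|$. In optimization this error vanishes as the iterates settle. A Langevin trajectory never settles: it moves a distance of order $\sqrt{td}$ in a short time $t$. Keeping the anchor close in real time therefore takes polynomially many rounds.

### 3.2 Replaying the Local Perturbations

We draw all perturbations $\xi_1,\dots,\xi_K$ in advance. They determine an ideal path $X^*$ through
$$x_0^*=0,\qquad x_k^*=x_{k-1}^*-\eta\nabla f(x_k^*)+\xi_k.\tag{1}$$
Worker 1 approximates this path repeatedly, anchoring step $k$ at its positions at step $k$ in earlier replays. These anchors are known before the replay starts, so one exchange provides all the required global gradients.

**Why acceleration is possible.** Equation (1) involves the gradient of a strongly convex function of the path, plus a backward difference operator. The latter is monotone, and worker 1 handles it exactly by moving forward in time. Only $\nabla h$ must be evaluated at old points, so only $\zeta$ limits the momentum.

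**Why few anchors suffice.** We communicate only a random subset of the time indices. The resulting error has mean zero given the earlier steps. Its variance therefore enters the analysis multiplied by the small step size $\eta$.

### 3.3 Concrete Procedures

Let $\varepsilon\in(0,1]$. We may assume $\varepsilon^2/(1000d)\le\zeta\le2L$, because Assumption 1 always holds with $2L$ and survives increasing $\zeta$. Set
$$\eta=\frac{\varepsilon}{16L^{3/2}\sqrt d},\qquad K=2\Big\lceil\frac2\eta\log\frac{128d}{\varepsilon^2}\Big\rceil,\qquad q=\min\Big\{1,\frac{6000\,\eta\zeta^2d}{\varepsilon^2}\Big\},$$
$$\tau=\frac1{2\sqrt\zeta},\qquad\lambda=\frac1{1+\tau},\qquad\delta=\frac{\varepsilon}{25}.$$
Let $S\ge0$ be the least integer with $(1+\tau/8)^S\ge1000\zeta d/\varepsilon^2$.

**Algorithm 1: RLL.** All updates are made by worker 1, and $z_0^s=0$ for every $s$.

1. **Communicate** the vectors $\nabla f_p(0)$, and set $c=\nabla h(0)$.
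2. Put $t_0=0$ and draw independent $t_k\sim\mathrm{Unif}((k-1)\eta,k\eta]$. Given these, draw independent $\xi_k\sim N(0,2(t_k-t_{k-1})I)$.
3. For $k=1,\dots,K$, solve
$$z_k^0=z_{k-1}^0-\eta\big[\nabla f_1(z_k^0)+c+\zeta z_k^0\big]+\xi_k.$$
Set $X^0=Y^{-1}=Z^0$.
4. For $s=0,\dots,S-1$:
   - (a) Set $Y^s=\lambda(X^s+\tau Z^s)$. Draw fresh independent $b_1,\dots,b_K\sim\mathrm{Bernoulli}(q)$.
   - (b) **Communicate** to obtain, for all $k$ with $b_k=1$,
   $$g_k^s=\nabla h(y_k^s)+\lambda\big(\nabla h(x_k^s)-\nabla h(y_k^{s-1})\big).$$
   - (c) For $k=1,\dots,K$, let $(x_k^{s+1},z_k^{s+1})$ be the solution $(x,z)$ of
   $$x=\lambda(x_k^s+\tau z),\qquad v=\nabla f_1(x)+c+\frac{b_k}q(g_k^s-c),$$
   $$z=z_{k-1}^{s+1}-\eta\Big[v+(z-x)+\frac{z-z_k^s}{\tau}\Big]+\xi_k.$$
5. Output $z_{\hat k}^S$, where $\hat k$ is uniform on $\{K/2+1,\dots,K\}$.

Step 4(b) takes two rounds: worker 1 sends the points, and the others return their gradients.

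Since $\eta L\le1/16$, each implicit equation is the optimality condition of a strongly convex problem with condition number at most $17/15$. Logarithmically many local gradient steps solve it to the accuracy we need.

To cover rounding and inexact solves, we allow each square bracket in steps 3 and 4(c) an additive error $r_k$ with $\|r_k\|\le\delta$. Within a replay, $r_k$ must not depend on $b_{k+1},\dots,b_K$.

## 4 Convergence Analysis

We first compare the ideal path with $\pi$, and then compare the replays with the ideal path. The proofs are in Appendix A. Both propositions use Assumptions 1–3 with $\mu=1$.

### 4.1 Accuracy of the Ideal Path

**Proposition 4.1.** We have $\mathbb E\|X^*\|^2\le25d$. For every $k\ge K/2$, the law of $x_k^*$ is within $W_2$-distance $\varepsilon/\sqrt8$ of $\pi$.

### 4.2 Convergence of the Replays

**Proposition 4.2.** For every $0\le s\le S$,
$$\mathbb E\Big[\tfrac12\|X^s-X^*\|^2+\tfrac38\|Z^s-X^*\|^2\Big]\le25\zeta d\,(1+\tau/8)^{-s}+0.04\,\varepsilon^2.$$

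### 4.3 Sampling from the Target

**Theorem 4.3 (Upper bound).** Under Assumptions 1–3, for every $\varepsilon\in(0,1]$, Algorithm 1 achieves $\sqrt\mu\,W_2(\nu,\pi)\le\varepsilon$ in
$$1+2S=O\Big(1+\frac{\log(2+\zeta d/(\mu\varepsilon^2))}{\log(1+\sqrt{\mu/\zeta})}\Big)$$
rounds. In each round, the expected number of vectors that a worker sends is
$$O\Big(1+\min\Big\{\frac{\zeta^2d}{\mu^2\varepsilon^2},\ \frac{\kappa^{3/2}\sqrt d}{\varepsilon}\Big\}\log\frac{2d}\varepsilon\Big).$$
Each coordinate takes $O(\log(2d\kappa(1+G)/\varepsilon))$ bits in expectation.

*Remark (Communication complexity).* The number of rounds does not depend on $L$. By the first term in the minimum, the number of bits need depend on $L$ only logarithmically. If $\zeta\le\mu\varepsilon^2/(1000d)$, then $S=0$ and every worker sends one vector, once.

**Corollary 4.4 (Total variation).** Run Algorithm 1 with accuracy $\varepsilon^2/\sqrt{\kappa d}$ and add independent $N(0,\frac{\varepsilon^2}{Ld}I)$ noise to its output. The resulting law is within total variation distance $\varepsilon$ of $\pi$.

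## 5 Lower Bound

The results of this section are proved in Appendix B.

**Theorem 5.1 (Lower bound).** There is an absolute constant $d_0$ such that the following holds. Let $d\ge d_0$, $P\ge2$ and $0<\zeta\le\mu d^{1/3}$. Suppose that, on every instance satisfying Assumptions 1–3 with $L=\mu+\zeta$ and $G=0$, an $R$-round protocol

- sends at most $\exp(d^{1/6})$ bits in expectation, and
- achieves $\sqrt\mu\,W_2(\nu,\pi)\le1$ or $\mathrm{TV}(\nu,\pi)\le1/4$.

Then
$$R\ge\frac{\log d}{200\log(1+\sqrt{\mu/\zeta})}-2.$$

Combining this with Section 4 gives the main result.

**Corollary 5.2 (Optimal round complexity).** Let $P\ge2$, $0<\zeta\le\mu d^{1/3}$, $L\ge\mu+\zeta$ and $\varepsilon\le1/4$. Suppose that $P$, $\kappa$, $G$ and $1/\varepsilon$ are at most polynomial in $d$. Fix any bit budget between a sufficiently large polynomial in $d$ and $\exp(d^{1/6})$. For either sampling criterion, the least possible number of rounds $R^*$ satisfies
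$$1+R^*=\Theta\Big(1+\frac{\log d}{\log(1+\sqrt{\mu/\zeta})}\Big).$$

**Corollary 5.3 (Parallel sampling).** Consider a single $\mu$-strongly convex, $L$-smooth potential with known minimizer, where $2\le\kappa\le d^{1/3}$. Suppose that each round consists of polynomially many exact value and gradient queries. Then $\Theta(\sqrt\kappa\log d)$ rounds are necessary and sufficient to sample within total variation distance $1/4$.

## 6 Conclusion

Replaying a locally perturbed, bias-corrected trajectory gives a distributed sampler whose number of rounds is optimal among all protocols. Three questions remain. We have not shown that the message length is optimal, and we do not determine the round complexity with one vector per round. Our lower bound is limited to $\zeta/\mu\le d^{1/3}$. It also does not show that the dependence on $\varepsilon$ is optimal for superpolynomially small $\varepsilon$.

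## Appendix A: Convergence Analysis

### A.1 Miscellaneous Results

Integration by parts gives $\mathbb E_\pi\nabla f=0$ and $\mathbb E_\pi\|\nabla f\|^2\le Ld$. It also gives
$$\mathbb E_\pi\|x-x_*\|^2\le\mathbb E_\pi\langle\nabla f(x),x-x_*\rangle=d.$$
By Assumption 3, therefore, $\mathbb E_\pi\|x\|^2\le4d$.

For a path $U$, define $(DU)_k=(u_k-u_{k-1})/\eta$, with $u_0=0$.

**Lemma A.1.** For all paths $U$ and $n$,
$$-\langle DU+n,U\rangle\le\frac\eta2\|n\|^2-\frac1K\sum_{k=1}^K\langle n_k,u_{k-1}\rangle.$$
In particular, $\langle DU,U\rangle\ge0$.

*Proof.* We have $\sum_k\langle u_k-u_{k-1},u_k\rangle=\frac12\|u_K\|^2+\frac12\sum_k\|u_k-u_{k-1}\|^2$. Combine this with
$$-\langle n_k,u_k-u_{k-1}\rangle\le\frac\eta2\|n_k\|^2+\frac1{2\eta}\|u_k-u_{k-1}\|^2.\qquad\blacksquare$$

### A.2 Proof of Proposition 4.1

Let $\bar x(t)$ solve $d\bar x=-\nabla f(\bar x)\,dt+\sqrt2\,dB$ with $\bar x(0)\sim\pi$, independently of the times $t_k$. Then $\bar x(t_k)\sim\pi$. We realize the perturbations as $\xi_k=\sqrt2(B(t_k)-B(t_{k-1}))$ and define
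$$x_k^\circ=\bar x(0)-\int_0^{k\eta}\nabla f(\bar x(t))\,dt+\sqrt2B(t_k).$$
Since $x_k^\circ-\bar x(t_k)=-\int_{t_k}^{k\eta}\nabla f(\bar x(t))\,dt$,
$$\mathbb E\|x_k^\circ-\bar x(t_k)\|^2\le\eta^2Ld.\tag{2}$$

Put $\rho_k=x_k^*-x_k^\circ$. By (1),
$$\rho_k+\eta\big(\nabla f(x_k^*)-\nabla f(x_k^\circ)\big)=\rho_{k-1}-\eta\alpha_k-\eta\beta_k,\tag{3}$$
where
$$\alpha_k=\nabla f(\bar x(t_k))-\frac1\eta\int_{(k-1)\eta}^{k\eta}\nabla f(\bar x(t))\,dt,\qquad\beta_k=\nabla f(x_k^\circ)-\nabla f(\bar x(t_k)).$$

By (2), $\mathbb E\|\beta_k\|^2\le L^3\eta^2d$. Given $\bar x(0)$, $B$ and $t_1,\dots,t_{k-1}$, the vector $\rho_{k-1}$ is fixed and $\alpha_k$ has mean zero. A variance is at most the second moment about any fixed point, so
$$\mathbb E\|\alpha_k\|^2\le L^2\,\mathbb E\|\bar x(t_k)-\bar x((k-1)\eta)\|^2\le L^2(2\eta^2Ld+4\eta d)\le6L^2\eta d.$$

By strong convexity, the left side of (3) has norm at least $(1+\eta)\|\rho_k\|$. Apply $\|a+b\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|b\|^2$ with $b=-\eta\beta_k$, and divide by $1+\eta$:
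$$(1+\eta)\,\mathbb E\|\rho_k\|^2\le\mathbb E\|\rho_{k-1}\|^2+\eta^2\,\mathbb E\|\alpha_k\|^2+\eta\,\mathbb E\|\beta_k\|^2\le\mathbb E\|\rho_{k-1}\|^2+7L^3\eta^3d.$$
Since $\rho_0=-\bar x(0)$, this yields $\mathbb E\|\rho_k\|^2\le4d(1+\eta)^{-k}+7L^3\eta^2d$. Together with (2),
$$\mathbb E\|x_k^*-\bar x(t_k)\|^2\le8d(1+\eta)^{-k}+16L^3\eta^2d=8d(1+\eta)^{-k}+\frac{\varepsilon^2}{16}.$$
For $k\ge K/2$ this is at most $\varepsilon^2/8$, because $\log(1+\eta)\ge\eta/2$. For every $k$ it gives $\mathbb E\|x_k^*\|^2\le2(8d+\frac1{16})+8d\le25d$. ∎

### A.3 Proof of Proposition 4.2

**The potential function.** Define
$$\Psi(X)=\frac1K\sum_k\big[f(x_k)-f(x_k^*)-\langle\nabla f(x_k^*),x_k-x_k^*\rangle\big].$$
This function is 1-strongly convex, has minimum $0$ at $X^*$, and has gradient $\nabla f(X)-\nabla f(X^*)$. With $Z^{-1}=Z^0$, put
$$U^s=Z^s-X^*,\qquad\Delta_s=\|Z^s-Z^{s-1}\|,\qquad e^s=\nabla h(X^s)-\nabla h(Y^{s-1}),$$
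$$E_s=\Psi(X^s)+\tfrac12\|U^s\|^2,\qquad\Phi_s=E_s-\tau\lambda\langle e^s,U^s\rangle+\tfrac\lambda4\Delta_s^2.$$

We have $X^s-Y^{s-1}=\tau\lambda(Z^s-Z^{s-1})$, so $\|e^s\|\le\zeta\tau\lambda\Delta_s$. Since $\zeta\tau^2=1/4$, every path $V$ satisfies
$$\tau\lambda|\langle e^s,V\rangle|\le\tfrac{\lambda^2}4\Delta_s\|V\|\le\tfrac18\big(\lambda\Delta_s^2+\|V\|^2\big).\tag{4}$$
Consequently,
$$\Phi_s\ge\tfrac12\|X^s-X^*\|^2+\tfrac38\|U^s\|^2+\tfrac\lambda8\Delta_s^2.\tag{5}$$

**The first run.** Subtracting (1) from step 3 cancels the perturbations and gives
$$DU^0+\nabla\Psi(Z^0)=\nabla h(Z^0)-c-\zeta Z^0-r.$$
Here $c$ also denotes the constant path. By strong convexity and Lemma A.1,
$$E_0\le\langle\nabla\Psi(Z^0),U^0\rangle\le\zeta\|Z^0\|\|U^0\|-\zeta\langle Z^0,U^0\rangle+\delta\|U^0\|.$$
Since $2\langle Z^0,U^0\rangle=\|Z^0\|^2+\|U^0\|^2-\|X^*\|^2$, the first two terms total at most $\frac\zeta2\|X^*\|^2$. Since $\|U^0\|^2\le E_0$, the last is at most $(\delta^2+E_0)/2$. Hence
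$$\Phi_0=E_0\le\zeta\|X^*\|^2+\delta^2.\tag{6}$$

**One replay.** Write $U=U^{s+1}$, $\widetilde X=X^{s+1}-X^*$ and $\Gamma=\nabla\Psi(X^{s+1})$. Let $n_k=(b_k/q-1)(g_k^s-c)$. The path of estimators $v$ in step 4(c) equals
$$\nabla f(X^{s+1})-e^{s+1}+\lambda e^s+n.$$
Subtracting (1) from step 4(c) therefore gives
$$DU+\Gamma+w+(U-\widetilde X)+\frac{U-U^s}\tau=0,\qquad w=\lambda e^s-e^{s+1}+n+r.\tag{7}$$

Since $X^{s+1}-X^s=\tau(U-\widetilde X)$, convexity and strong convexity give
$$\Psi(X^{s+1})-\Psi(X^s)\le\tau\langle\Gamma,U-\widetilde X\rangle,\qquad\Psi(X^{s+1})\le\langle\Gamma,\widetilde X\rangle-\tfrac12\|\widetilde X\|^2.$$
Add $\tau$ times the second inequality to the first, and substitute (7):
$$\begin{aligned}(1+\tau)\Psi(X^{s+1})-\Psi(X^s)&\le-\tau\langle DU+w,U\rangle-\tau\langle U-\widetilde X,U\rangle-\tfrac\tau2\|\widetilde X\|^2-\langle U-U^s,U\rangle\\&\le-\tau\langle DU+w,U\rangle-\tfrac{1+\tau}2\|U\|^2+\tfrac12\|U^s\|^2-\tfrac12\Delta_{s+1}^2.\end{aligned}$$
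Because $(1+\tau)\lambda=1$, the terms containing $e^{s+1}$ cancel when we pass to $\Phi_{s+1}$:
$$(1+\tau)\Phi_{s+1}\le E_s-\tau\lambda\langle e^s,U\rangle-\tfrac14\Delta_{s+1}^2-\tau\langle DU+n+r,U\rangle.$$
Applying (4) with $V=U-U^s$, we obtain
$$(1+\tau)\Phi_{s+1}\le\Phi_s-\tau\langle DU+n,U\rangle+\tau\delta\|U\|.\tag{8}$$

**Bounding the errors.** Condition on the perturbations and on all earlier replays. Then $u_{k-1}$ is independent of $b_k$, and $n_k$ is a mean-zero function of $b_k$. Lemma A.1 gives
$$-\mathbb E\langle DU+n,U\rangle\le\frac{\eta(1-q)}{2q}\,\mathbb E\|g^s-c\|^2.$$
The path $Y^s$ is a convex combination of $X^s$ and $Z^s$, so (5) implies $\|Y^s-X^*\|^2\le3\Phi_s$. It also implies $\lambda^2\Delta_s^2\le8\Phi_s$. Thus
$$\|g^s-c\|^2\le\zeta^2\big(\|X^*\|+\|Y^s-X^*\|+\lambda\Delta_s\big)^2\le3\zeta^2\big(\|X^*\|^2+11\Phi_s\big).$$
The choice of $q$ ensures $3\eta\zeta^2(1-q)/(2q)\le\gamma$, where $\gamma=\varepsilon^2/(4000d)$. Finally, by (5),
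$$\delta\|U\|\le\tfrac3{16}\|U\|^2+2\delta^2\le\tfrac12\Phi_{s+1}+2\delta^2.$$

**Solving the recursion.** Insert these bounds and Proposition 4.1 into (8). With $a=11\gamma\tau$,
$$(1+\tau/2)\,\mathbb E\Phi_{s+1}\le(1+a)\,\mathbb E\Phi_s+\tau(25d\gamma+2\delta^2).$$
Clearly $a\le\tau/4$. Since $\zeta\ge\varepsilon^2/(1000d)$, we have $\tau\le16\sqrt d/\varepsilon$, and so $a\le1$. Hence $(1+a)(1+\tau/8)\le1+\tau/2$, and the fixed point of the recursion is at most $4(25d\gamma+2\delta^2)$. With (6),
$$\mathbb E\Phi_s\le25\zeta d(1+\tau/8)^{-s}+100d\gamma+9\delta^2\le25\zeta d(1+\tau/8)^{-s}+0.04\,\varepsilon^2.$$
The claim follows from (5). ∎

### A.4 Proof of Theorem 4.3

**Accuracy.** Proposition 4.2 and the choice of $S$ give $\frac38\mathbb E\|Z^S-X^*\|^2\le0.065\,\varepsilon^2$. Hence
$$\mathbb E\|z_{\hat k}^S-x_{\hat k}^*\|^2\le2\,\mathbb E\|Z^S-X^*\|^2\le\tfrac38\varepsilon^2.$$
By Proposition 4.1 and the convexity of $W_2^2$, we get $W_2^2(\nu,\pi)\le2(\frac38+\frac18)\varepsilon^2=\varepsilon^2$.

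**Rounds and vectors.** The bound on $S$ follows from $\log(1+\tau/8)\ge\frac1{16}\log(1+\zeta^{-1/2})$. After the first round, each worker sends at most $3qK$ vectors per round in expectation. This gives the stated count.

**Bits.** Round the transmitted points to a grid, with Euclidean error at most $\delta q/(20L)$. Round the replies with error at most $\delta q/20$. Each value of $\nabla h$ is then known within $\delta q/10$, so $v$ is known within $\delta/2$. This leaves $\delta/2$ for the local solve, and none of these errors depends on later $b_j$.

By Propositions 4.1 and 4.2, every transmitted integer has second moment at most polynomial in $d$, $\kappa$, $1+G$ and $1/\varepsilon$. The points at index $k$ are independent of the current $b_k$, so the same holds given $b_k=1$. An integer $j$ takes $O(\log(2+|j|))$ bits, and Jensen's inequality completes the proof. ∎

### A.5 Proof of Corollary 4.4

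Let $\mathcal N=N(0,\sigma^2I)$ with $\sigma=\varepsilon/\sqrt{Ld}$, and let $\nu$ be the law before the noise is added. By coupling and Pinsker's inequality,
$$\mathrm{TV}(\nu*\mathcal N,\pi*\mathcal N)\le\frac{W_2(\nu,\pi)}{2\sigma}\le\frac\varepsilon2.$$
The Kullback–Leibler divergence of $\pi$ from its translate by $z$ is $\mathbb E_\pi[f(x-z)-f(x)]\le L\|z\|^2/2$. Hence $\mathrm{TV}(\pi*\mathcal N,\pi)\le\sigma\sqrt{Ld}/2=\varepsilon/2$. ∎

## Appendix B: Proof of the Lower Bound

We use the following result.

**Lemma B.1 (Pointer chasing [22, 23]).** Alice holds $\phi_A:[N]\to[N]$ and Bob holds $\phi_B:[N]\to[N]$. Starting from $1$, apply $\phi_A,\phi_B,\phi_A,\dots$ for $j$ steps. Suppose that a public-coin protocol with at most $j-1$ alternating messages outputs the parity of the result with probability at least $2/3$ on every input. Then it sends $\Omega(N/j^2)-O(j\log N)$ bits in the worst case.

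Throughout, $\mu=1$ and $d$ is large. All asymptotic estimates are uniform in $\zeta$ and $P$.

### B.1 The Hard Instances

Set
$$a=\frac{\zeta\lfloor P/2\rfloor}{2P}\in\Big[\frac\zeta6,\frac\zeta4\Big],\qquad\theta=a^{-1/2},\qquad T=\Big\lfloor\frac{\log d}{40\log(1+\theta)}\Big\rfloor.$$
We will prove that $R\ge T/2-1$ whenever $T\ge4$. Since $\log(1+\theta)\le\sqrt6\log(1+\zeta^{-1/2})$, this implies the theorem, whose bound is negative when $T\le3$.

Assume from now on that $T\ge4$. As $\theta\ge2d^{-1/6}$, we have $T\le d^{1/6}\log d$. Put
$$m=\Big\lfloor\frac d{T+1}\Big\rfloor,\qquad N=\lceil\exp(d^{1/5})\rceil,\qquad\omega=\sqrt{6\log N},\qquad\sigma=6\omega.$$
Note that $\omega\le\sqrt m$.

Fix unit vectors $u_1,\dots,u_N\in\mathbb R^m$ with $|\langle u_v,u_{v'}\rangle|\le\omega/\sqrt m$ for $v\ne v'$. They exist by a union bound, because a random pair violates this with probability at most $2e^{-\omega^2/2}=2N^{-3}$.

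Given $\phi_A$ and $\phi_B$, let $\phi_k=\phi_A$ for even $k$ and $\phi_k=\phi_B$ for odd $k$. Put $v_1=1$ and $v_k=\phi_k(v_{k-1})$ for $2\le k\le T$. Split $x\in\mathbb R^d$ into blocks $x_0,\dots,x_T\in\mathbb R^m$ and leftover coordinates. Define the closed convex sets
$$C_1=\{x:\|x_0\|-\langle u_1,x_1\rangle\le\sigma\},$$
$$C_k=\{x:\langle u_v,x_{k-1}\rangle-\langle u_{\phi_k(v)},x_k\rangle\le\sigma\text{ for all }v\in[N]\}\qquad(2\le k\le T),$$
and the functions
$$\psi_A=\tfrac12\sum_{k\text{ even}}\mathrm{dist}(\cdot,C_k)^2,\qquad\psi_B=\tfrac12\sum_{k\text{ odd}}\mathrm{dist}(\cdot,C_k)^2.$$

Give $\frac12\|x\|^2+\zeta\psi_A$ to $\lfloor P/2\rfloor$ workers, including worker 1. Give $\frac12\|x\|^2+\zeta\psi_B$ to another $\lfloor P/2\rfloor$ workers, and $\frac12\|x\|^2$ to the remaining worker, if there is one. Then
$$f(x)=\tfrac12\|x\|^2+a\sum_{k=1}^T\mathrm{dist}(x,C_k)^2.$$

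Terms of the same parity involve disjoint blocks, so $\psi_A$ and $\psi_B$ are convex and 1-smooth. For any convex 1-smooth $\psi$, including $\psi=0$, the map $\nabla\psi(x)-x/2$ is $\frac12$-Lipschitz. This proves Assumption 1. Assumption 2 holds with $L=1+\zeta$. Every $C_k$ contains the origin, so Assumption 3 holds with $x_*=0$ and $G=0$.

### B.2 A Low-Dimensional Comparison Measure

Put $y_0=\|x_0\|$. For $k\ge1$, write $x_k=y_ku_{v_k}+g_k$ with $g_k\perp u_{v_k}$. Define
$$\ell_k=(y_{k-1}-y_k-\sigma)_+,\qquad f^0(x)=\tfrac12\|x\|^2+\frac a2\sum_{k=1}^T\ell_k^2,\qquad\pi^0\propto e^{-f^0}.$$
The function $y_{k-1}-y_k$ is $\sqrt2$-Lipschitz in $x$ and is at most $\sigma$ on $C_k$. Hence $\mathrm{dist}(x,C_k)\ge\ell_k/\sqrt2$, and so $f\ge f^0$.

Under $\pi^0$, each $g_k$ is a standard Gaussian on $u_{v_k}^\perp$. The vector $y=(y_0,\dots,y_T)$ has density proportional to $e^{-V}$ on $(0,\infty)\times\mathbb R^T$, where
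$$V(y)=\tfrac12\|y\|^2-(m-1)\log y_0+\frac a2\sum_{k=1}^T\ell_k^2.$$
The logarithm comes from polar coordinates, and it is the entropic force that stretches the chain. The function $V$ is 1-strongly convex. Let $y^*$ be its minimizer.

**Lemma B.2.** We have $\sqrt m\ge y_0^*\ge y_1^*\ge\dots\ge y_T^*\ge7\omega$.

*Proof.* Put $w_0=(m-1)/y_0^*$, $w_k=a\ell_k(y^*)$ for $1\le k\le T$, and $w_{T+1}=0$. All of these are nonnegative. The condition $\nabla V(y^*)=0$ reads
$$y_k^*=w_k-w_{k+1}\qquad(0\le k\le T).$$
Thus $w_k=\sum_{j\ge k}y_j^*$. In particular $y_T^*=w_T\ge0$. Also $y_0^*\le w_0$, which gives $y_0^*\le\sqrt m$.

Suppose that $y_k^*\ge\dots\ge y_T^*\ge0$ for some $k\ge1$. If $w_k>0$, then $y_{k-1}^*>y_k^*$. If $w_k=0$, then $y_k^*=0$ and $y_{k-1}^*=w_{k-1}\ge0$. By backward induction, the sequence is nonincreasing and nonnegative.

It remains to bound $y_T^*$ from below. The definition of $w_k$ gives $y_{k-1}^*\le y_k^*+\sigma+\theta^2w_k$. For $A_k=y_k^*+\theta w_k$, it follows that
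$$A_{k-1}=(1+\theta)y_{k-1}^*+\theta w_k\le(1+\theta)^2(A_k+\sigma).$$
Moreover, $A_T=(1+\theta)y_T^*$, and $A_0\ge2\sqrt{\theta(m-1)}$ by the AM–GM inequality. Therefore
$$(1+\theta)y_T^*\ge2\sqrt{\theta(m-1)}\,(1+\theta)^{-2T}-T\sigma.$$
We have $\theta(m-1)\ge d^{2/3-o(1)}$ and $(1+\theta)^{2T}\le d^{1/20}$, so the first term is at least $d^{17/60-o(1)}$. The second is $T\sigma\le d^{16/60+o(1)}$. Since $T\ge4$, we also have $1+\theta\le d^{1/160}$. Hence $y_T^*\ge d^{1/4}\ge7\omega$. ∎

### B.3 A Sample Reveals the Last Pointer

Let $\mathcal E$ be the set of $x$ such that $\|y-y^*\|\le\omega$ and $|\langle u_v,g_k\rangle|\le\omega$ for all $v\in[N]$ and $k\in[T]$.

**Lemma B.3.** We have $\pi(\mathcal E)\ge0.99$. For every $\hat x$ within distance $\omega$ of $\mathcal E$, the unique maximizer of $v\mapsto\langle u_v,\hat x_T\rangle$ is $v_T$.

*Proof.* The density of $y$ under $\pi^0$ vanishes at $y_0=0$. Integration by parts therefore gives
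$$\mathbb E_{\pi^0}\|y-y^*\|^2\le\mathbb E_{\pi^0}\langle\nabla V(y),y-y^*\rangle=T+1.$$
By Markov's inequality and the Gaussian tail bound,
$$\pi^0(\mathcal E^c)\le\frac{T+1}{\omega^2}+\frac{2T}{N^2}\le0.01.$$

Fix $x\in\mathcal E$. By Lemma B.2, every $y_k$ lies in $J=[-\omega,2\sqrt m]$. For $k\ge1$, $t\in J$ and $v\ne v_k$,
$$|\langle u_v,\,tu_{v_k}+g_k\rangle|\le2\sqrt m\cdot\frac\omega{\sqrt m}+\omega=3\omega.\tag{9}$$

We claim that $f(x)=f^0(x)$. Fix $k$, and form $x'$ by decreasing $y_{k-1}$ by $\ell_k/2$ and increasing $y_k$ by $\ell_k/2$. For $k=1$ we move $x_0$ radially, which is possible because $y_1\ge-\sigma$ implies $\ell_1\le y_0$. Then $\|x-x'\|=\ell_k/\sqrt2$. The two new coordinates lie in $J$ and satisfy $y_{k-1}'-y_k'\le\sigma$.

For $k=1$ this already shows that $x'\in C_1$. For $k\ge2$ it verifies the constraint indexed by $v_{k-1}$. For any other $v$, (9) gives $\langle u_v,x_{k-1}'\rangle\le3\omega$. We also have $\langle u_{\phi_k(v)},x_k'\rangle\ge-3\omega$: this follows from (9) if $\phi_k(v)\ne v_k$, and from $y_k'\ge-\omega$ otherwise. Since $\sigma=6\omega$, we get $x'\in C_k$. Thus $\mathrm{dist}(x,C_k)=\ell_k/\sqrt2$, which proves the claim.

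Because $f\ge f^0$ everywhere, $\int e^{-f}\le\int e^{-f^0}$. Because $f=f^0$ on $\mathcal E$, it follows that $\pi(\mathcal E)\ge\pi^0(\mathcal E)\ge0.99$.

Finally, on $\mathcal E$ we have $\langle u_{v_T},x_T\rangle=y_T\ge6\omega$. By (9), all the other inner products are at most $3\omega$. A displacement of length $\omega$ cannot change the maximizer. ∎

### B.4 Proof of Theorem 5.1

Given a sampling protocol, Bob simulates the workers holding $\psi_B$, and Alice simulates the others. Each round takes two alternating messages. Alice then decodes $v_T$ from the output, as in Lemma B.3, and announces its parity. This uses $2R+1$ messages in all.

If $\mathrm{TV}(\nu,\pi)\le1/4$, the output lies in $\mathcal E$ with probability at least $0.74$. If $W_2(\nu,\pi)\le1$, it lies within distance $\omega$ of $\mathcal E$ with probability at least $0.99-\omega^{-2}\ge0.74$.

Abort the simulation if it exceeds $20\exp(d^{1/6})$ bits. By Markov's inequality, the answer is still correct with probability at least $0.69$.

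If $2R+1\le T-2$, then Lemma B.1 with $j=T-1$ requires
$$\Omega(N/T^2)-O(T\log N)\ge\exp(d^{1/5}/2)$$
bits, which is a contradiction. Hence $R\ge T/2-1$. ∎

### B.5 Proofs of the Corollaries

Corollary 5.2 follows from Theorem 4.3, Corollary 4.4 and Theorem 5.1. Under its hypotheses, the logarithm in the numerator of the upper bound is $O(\log d)$, and the total number of bits is polynomial in $d$.

For the upper bound in Corollary 5.3, run Algorithm 1 with $f_1=0$, $h=f$ and $\zeta=L$. This is valid because the analysis uses Assumption 1 only through the Lipschitz constant of $\nabla h$. The local equations are now linear, and each replay needs one batch of at most $3K$ gradients. Corollary 4.4 gives $O(\sqrt\kappa\log d)$ rounds.

For the lower bound, take the instances of Appendix B.1 with $P=2$ and $\zeta=L-\mu$. Alice and Bob both run the query algorithm with shared randomness, so both know every query point $x$. An exact answer requires only the projections of $x$ onto the sets $C_k$.

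The set $C_1$ is public. For $k\ge2$, the optimality conditions and the conic Carathéodory theorem show that the projection onto $C_k$ equals the projection onto the intersection of at most $2m$ of its halfspaces. The owner of $C_k$ sends the corresponding pairs $(v,\phi_k(v))$.

Each query thus costs $O(d\log N)$ bits, and each batch costs one round. The argument of Appendix B.4 then gives
$$R\ge\frac{\sqrt{\kappa-1}\,\log d}{200}-2.\qquad\blacksquare$$
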